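# Clustering with Hard Constraints: A Short Proof of Factor 3 for a Repaired Dedupalog Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem of the Dedupalog paper of Arasu, Ré and Suciu asserts that a randomized edge-hardening algorithm is a 3-approximation for correlation clustering with must-link and cannot-link constraints. We show that this bound is false as stated: the ratio is unbounded, even for the edge order that the paper implements. We then repair the algorithm with one preprocessing pass. For the repaired algorithm we prove the entire claim. On every complete, unweighted instance with satisfiable constraints, and under every edge order the paper allows, the output is valid and its expected cost is at most three times the optimum. The proof rests on two short counting arguments and uses no linear program. The running time is $O(n^3)$ on $n$ nodes. The paper's bound for Dedupalog programs also fails as stated. We recover it, with a smaller constant, for programs whose rule bodies contain no clustering relation.**

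## I. Introduction

A deduplication system must decide which records describe the same entity. Some of its evidence is *soft*: two titles look alike. Some is *hard*: a curator has declared two records equal, or distinct. The task is to partition the records so as to obey all the hard evidence and contradict as little soft evidence as possible.

Arasu, Ré and Suciu [1] built the Dedupalog language on a simple algorithm for this task, called CLUSTER. Their Theorem 3.1 makes two assertions: CLUSTER obeys the hard constraints, and its expected cost is at most three times the optimum. For the second assertion they refer to a primal-dual proof in a full version, which we have not seen. Our statements concern the published text.

The first assertion is true. The second is false, as a ten-node graph shows (Ex. 2.1). **We therefore cannot prove the theorem verbatim.** We prove the same conclusion, for the same inputs and edge orders, after inserting a preprocessing pass in front of CLUSTER.

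Factor 3 is known for other algorithms. When both kinds of hard constraint are present, all the proofs we know round a linear program, from van Zuylen and Williamson [2] to the recent short argument of Cao and Xu [3]. Our proof instead fixes a valid clustering $T$ and tracks the Hamming distance to it. In expectation, preprocessing does not increase this distance, and clustering at most doubles it. The triangle inequality then gives $1+2=3$.

### Contributions and Outline

- In Sec. II, we define the problem and describe CLUSTER.
- In Sec. III, we give the repair and a self-contained proof of factor 3. We derive a bound for programs with no clustering relation in any rule body.
- In Sec. IV, we show that random and lexicographic tie-breaking do not save the original algorithm, and we refute the cost bound of [1, Thm. 3.2].

Sec. V compares the proof with earlier ones, Sec. VI credits its ingredients, and Sec. VII concludes.

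## II. Motivation and Formal Model

### A. Graphs, Clusterings and Costs

*Definition 2.1:* A *clustering graph* $(V,\varphi)$ gives every pair of nodes one label. The *soft* labels are $[+]$ and $[-]$, and the *hard* labels are $[=]$ and $[\neq]$. A *clustering* is a partition of $V$. It is *valid* if it joins the ends of every $[=]$ edge and separates the ends of every $[\neq]$ edge. Its cost, written $\mathrm{Cost}$, counts the $[+]$ edges it separates and the $[-]$ edges it joins.

We assume throughout that a valid clustering exists.

The connected components of the $[=]$ edges are called *blocks*. Two blocks are *hostile* if some $[\neq]$ edge runs between them. To *close* a labeling is to put $[=]$ on all pairs inside a block and $[\neq]$ on all pairs between hostile blocks. Closing does not change which clusterings are valid.

We identify a clustering with the set of pairs it joins, and a labeling with the graph of its *positive* pairs, those labeled $[+]$ or $[=]$. Let $d(X,Y)=|X\,\triangle\,Y|$ count the pairs on which two such sets *disagree*. A valid clustering $T$ agrees with every hard label, so

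$$\mathrm{Cost}(T)=d(\varphi,T). \tag{1}$$

### B. Edge Hardening

CLUSTER [1, Fig. 3] closes its input and draws a uniform permutation $\pi_V$ of the nodes. It sorts the edges by the position of their earlier endpoint, breaking ties *arbitrarily*. It then repeatedly takes the first soft edge, hardens it ($[+]$ to $[=]$, or $[-]$ to $[\neq]$), and closes again. When no soft edge is left, it returns the blocks.

The following description is easier to work with. Blocks, hostility and labels in it refer to the closed input.

*Lemma 2.1:* Under any tie-breaking, CLUSTER forms one cluster per round. The *pivot* $p$ is the first unclustered node of $\pi_V$, and the cluster starts as the block of $p$. The other unclustered blocks are examined in the order of their first edges from $p$. A block joins exactly when that edge is $[+]$ and the block is hostile to no block already in the cluster. In particular, the output is valid.

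*Proof:* Suppose that at the start of a round every pair meeting a finished cluster is hard, and no other pair has changed. All soft edges then join unclustered nodes, so those at $p$ come next.

Hardening an edge from $p$ to a block $B$, and closing, either merges $B$ into the cluster of $p$ or separates the two. It changes only pairs that meet this cluster. Before $B$ is examined, its edges to $p$ can become hard only because a block hostile to $B$ has joined. This gives the stated rule. Once every edge at $p$ is hard, so is every pair meeting the cluster, which restores the supposition. ∎

The implementation in [1, Sec. III-C] puts the $[+]$ edges of a pivot before its $[-]$ edges. This order already breaks the claimed bound.

*Example 2.1:* Take two blocks of $k\ge2$ nodes each. Label a perfect matching between them $[+]$, and all other pairs between them $[-]$. Keeping the blocks apart costs $k$. Whichever node comes first, CLUSTER hardens its matching edge, merges the blocks, and pays $k^2-k$. The ratio is $k-1$ on every run. For $k=5$, the algorithm pays 20 against an optimum of 5.

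## III. Main Algorithm

We first treat a single graph, then Dedupalog programs, and finally the running time.

### A. Clustering Graphs

The repaired algorithm runs the procedure of Fig. 1 and passes the result to the unmodified CLUSTER. Costs always refer to the original labels $\varphi$.

> **PREPARE**$(V,\varphi)$
>
> 1. **Close** the labeling.
> 2. **Cancel.** While some block $A$ has a $[+]$ edge to a block $B$ and a $[+]$ edge to a block hostile to $B$, relabel these two edges $[-]$.
> 3. **Copy.** Independently choose a uniform representative from each block. For distinct blocks $A$ and $B$, give every pair in $A\times B$ the label of the edge between their representatives.
> 4. Return the resulting labeling $\psi$.

*Fig. 1. The preprocessing pass. The choices in step 2 are arbitrary.*

**Algorithmic Details** Steps 2 and 3 leave the hard edges alone, so $\psi$ is closed and has the same valid clusterings as $\varphi$. In $\psi$, all edges between two given blocks carry one label. Moreover, no block has $[+]$ edges to two mutually hostile blocks. This holds after step 2, and step 3 creates $[+]$ edges only between blocks that already had one.

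By Lemma 2.1, tie-breaking is therefore irrelevant on $\psi$. Each round *removes a uniformly random unclustered node together with all its unclustered positive neighbors*. This is the PIVOT algorithm of Ailon, Charikar and Newman [4], run on the graph of positive pairs of $\psi$.

*Theorem 3.1:* Let $(V,\varphi)$ be a clustering graph that has a valid clustering. Let $C$ be the output of PREPARE followed by CLUSTER, under any tie-breaking. Then $C$ is valid, and every valid clustering $T$ satisfies

$$\mathbf E[d(C,T)]\le 2\,\mathrm{Cost}(T)\qquad\text{and}\qquad \mathbf E[\mathrm{Cost}(C)]\le 3\,\mathrm{Cost}(T).$$

The proof has one lemma for each stage.

*Lemma 3.1:* Every valid clustering $T$ satisfies $\mathbf E[d(\psi,T)]\le d(\varphi,T)$.

*Proof:* We check the three steps.

*Close* writes only labels with which $T$ agrees.

*Cancel* changes edges from $A$ to two hostile blocks, and $T$ separates $A$ from at least one of them. So one relabeling removes a disagreement, and the other adds at most one.

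*Copy* preserves the expected number of disagreements in each $A\times B$. Indeed, $T$ joins all of these pairs or none, and the label copied to them is that of a uniformly random one. ∎

The second lemma involves no hard constraints. It is due to Ailon and Liberty [5], and we prove it in full.

*Lemma 3.2:* Let $G$ be a graph and $T$ any partition of its nodes. The output $C$ of PIVOT on $G$ satisfies $\mathbf E[d(C,T)]\le 2\,d(G,T)$.

*Proof:* We induct on the number of nodes, the empty graph being trivial. A node $p$ *settles* the pairs that meet its closed neighborhood. If $p$ is the first pivot, this determines $C$ on those pairs. Among them, let $x_p$ count the disagreements of $C$ with $T$, and let $y_p$ count the disagreements of $G$ with $T$. By induction, the remaining pairs contribute at most $2(d(G,T)-y_p)$ in expectation. Since the first pivot is uniform, it suffices to show that

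$$\sum_p x_p\le 2\sum_p y_p .$$

Call three nodes a *bad triangle* if they span exactly two edges of $G$. When the pivot $p$ settles $uv$, the clustering $C$ disagrees with $G$ on $uv$ exactly if $p,u,v$ form a bad triangle. In every other case, $p$ and $uv$ contribute equally to $\sum x_p$ and $\sum y_p$.

In a bad triangle, each corner settles the opposite pair. A partition cannot join exactly two of the three pairs, so $T$ disagrees with $G$ on $j\ge1$ of them. The triangle thus contributes $j$ to $\sum y_p$, and $3-j\le 2j$ to $\sum x_p$. ∎

*Proof of Theorem 3.1:* Lemma 2.1 shows that $C$ is valid. By Lemma 3.2 applied to each outcome $\psi$, then Lemma 3.1 and (1),

$$\mathbf E[d(C,T)]\le 2\,\mathbf E[d(\psi,T)]\le 2\,d(\varphi,T)=2\,\mathrm{Cost}(T).$$

Finally, $\mathrm{Cost}(C)=d(\varphi,C)\le \mathrm{Cost}(T)+d(T,C)$. Take expectations. ∎

### B. Dedupalog Programs

A Dedupalog program $\Gamma$ clusters several types of references. The head of each rule is the clustering relation of one type, possibly negated. Hard rules must hold, and a soft rule costs one for each pair on which it fails. Every type has at least one *soft-complete* rule, which is a soft "if and only if".

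Call $\Gamma$ *flat* if no rule body contains a clustering relation. The bodies can then be evaluated on the input alone. For a pair $e$ of references of one type, let $a_e$ be the number of soft rules that fail on $e$ if it is separated. Let $b_e$ be the number that fail if it is joined.

On a flat program, the algorithm CLUSTERMANY of [1] builds one clustering graph per type and clusters each separately. A pair forced by a hard rule receives the corresponding hard label. Any other pair is labeled $[+]$ if $a_e\ge b_e$, and $[-]$ otherwise.

*Theorem 3.2:* Let $\Gamma$ be a flat program with at most $m$ rules per type, and suppose it has a valid clustering on the given input. If CLUSTERMANY applies PREPARE to each graph, its output $J$ is valid and

$$\mathbf E[\mathrm{Cost}(\Gamma,J)]\le(2m+1)\,\mathrm{Cost}(\Gamma,\mathrm{Opt}).$$

*Proof:* The hard labels express exactly the hard rules, so $J$ is valid. Fix a type. Let $\varphi$ be its labeling, and let $C$ and $T$ be its parts of $J$ and $\mathrm{Opt}$. Write $c(\cdot)$ for the cost of its soft rules.

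The soft-complete rule gives $\max(a_e,b_e)\ge1$ for every pair $e$. Wherever $T$ disagrees with $\varphi$, it pays this maximum. Hence $d(\varphi,T)\le c(T)$.

Since $a_e,b_e\le m$, we also have $c(C)\le c(T)+m\,d(C,T)$. The first bound of Theorem 3.1 now gives $\mathbf E[c(C)]\le(2m+1)\,c(T)$. Sum over the types. ∎

The factor claimed in [1, Thm. 3.2] is $6m$. That claim also covers clustering relations in the bodies of *soft* rules, where it is false (Prop. 4.3).

### C. Implementation

Suppose the input has $n$ nodes and $h$ edges labeled $[\neq]$. Closing, copying and PIVOT take $O(n^2)$ time.

For cancellation, keep a list of the $[+]$ edges between each two blocks. For each block $A$ and each hostile pair $\{B,B'\}$, cancel one edge from each of the lists of $A,B$ and $A,B'$, until one list is empty. Lists only shrink, so a single pass suffices. There are at most $h$ hostile pairs, so the total time is $O(n^2+nh)$, which is $O(n^3)$.

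## IV. Counterexamples

Ex. 2.1 refutes the bound as stated. One might hope that a better choice of tie-breaking would rescue it. We rule out the natural choices, and then turn to programs. Unspecified pairs are labeled $[-]$.

### A. Fixed or Random Tie-Breaking

Call a tie-breaking rule *oblivious* if the order of a pivot's edges depends only on the input, the pivots so far, and coins independent of $\pi_V$. Fixed orders and uniformly random tie-breaking are oblivious.

*Proposition 4.1:* Under every oblivious rule, the approximation ratio of CLUSTER is unbounded, even without $[=]$ edges.

*Proof:* Let $|U|=k$ and $|W|=k^2$. Label all pairs inside $U$ by $[\neq]$, and all pairs between $U$ and $W$ by $[+]$. The clustering into singletons costs $k^3$.

By obliviousness, each pivot is uniform among the unclustered nodes, given the earlier rounds. While $U$ is not exhausted, a pivot in $W$ takes exactly one node of $U$. After $j<k$ such rounds, the next pivot lies in $U$ with probability at least $(k-j)/(k^2+k)$. These bounds sum to $1/2$ over $j=0,\dots,k-1$.

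So with probability at least $1-e^{-1/2}$, one of the first $k$ pivots lies in $U$. The first such pivot takes all that remains of $W$, at a cost of at least $\binom{k^2-k}{2}$. The ratio is $\Omega(k)$. ∎

### B. Lexicographic Tie-Breaking

The *lexicographic* rule sorts a pivot's edges by the position of the other endpoint in $\pi_V$.

*Proposition 4.2:* Under the lexicographic rule, the approximation ratio of CLUSTER is unbounded.

*Proof:* Take a block $U$ of size $k^3$. For each $i=1,\dots,k^5$, add a *gadget* consisting of a block $Y_i$ of size $k^4$ and two single nodes $w_i,z_i$.

- Label $[+]$ all pairs between $w_i$ and $U$, between $w_i$ and $Y_i$, and between $z_i$ and $Y_i$.
- Label $[\neq]$ the pair $w_iz_i$ and all pairs between $U$ and $Y_i$.

The clustering into blocks costs $k^5(k^3+2k^4)\le 3k^9$.

Generate $\pi_V$ from independent uniform arrival times in $[0,1]$. A block arrives when its first node does. As $k\to\infty$, each of the following events has probability tending to 1.

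(a) *Every $Y_i$ arrives before $U$.* Comparing arrival times with $k^{-7/2}$ bounds the failure probability by $k^{-1/2}+k^5e^{-\sqrt k}$.

(b) *For no $i$ do both $w_i$ and $z_i$ arrive before $U$.* The failure probability is at most $k^5\cdot 2/k^6$.

(c) *For at least $k^5/3$ indices, $z_i$ arrives before $w_i$.* This follows from the law of large numbers.

Assume all three, and follow the rounds until $U$ arrives. The only $[+]$ edges leaving a gadget go to $U$. So, by (a), the first node of each gadget becomes a pivot before $U$ arrives. Its cluster is $Y_i$ together with the earlier of $w_i,z_i$:

- The pivot $w_i$ takes $Y_i$, by (a), and must then reject $U$.
- A pivot in $Y_i$ takes the earlier of $w_i,z_i$, and must then reject the other.
- The pivot $z_i$ takes $Y_i$.

By (b), the leftover node of each gadget arrives after $U$. Thus $U$ is still unclustered when it arrives. Its first node becomes a pivot and takes every leftover $w_i$. By (c), this costs $\Omega(k^{10})$, and the ratio is $\Omega(k)$. ∎

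### C. Clustering Relations in Soft Rules

*Proposition 4.3:* There is a program without hard rules on which the approximation ratio of CLUSTERMANY is unbounded, with or without PREPARE.

*Proof:* In the syntax of [1], take the program

```
P*(s,t) <-> E(s,t)
Q*(x,y) <-> F(x,y)
Q*(x,y) <-  Q!(x), Q!(y), E(s,t), P*(s,t)
```

Here `P!` and `Q!` list the references, `P*` and `Q*` are their clustering relations, and `<-` is a soft implication. Let `P!` $=\{1,2\}$ and `E` $=\{(1,2),(2,1)\}$. Let `F` be empty, and let `Q!` have $N$ elements.

The clustering into singletons costs 1. The graph for `P` is a single $[+]$ edge, so the algorithm joins 1 and 2. Every pair of `Q!` then violates the second rule if it is joined, and the third if it is separated. The cost is $\binom N2$. For $N\ge6$, this exceeds the claimed factor $6m=12$. ∎

## V. Discussion

### A. Why the Proof Is Short

Fischer et al. [6] also modify the graph and then pivot. They bound the distance from the input to the modified graph. That loss compounds with the loss of PIVOT, and they obtain factor 16. We never bound this distance. Only the distance to $T$ matters, and in that measure the hard constraints are enforced for free.

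The shortest earlier proof of factor 3 that we know is that of Cao and Xu [3, Thm. 1.6]. It solves the metric linear program, splits along balls of radius $2/3$, and analyzes a potential defined on three classes of pairs. The proof above needs no relaxation, threshold or potential. Its only numerical step is $3-j\le2j$.

### B. Limits

The guarantees in [2], [3] hold against the value of the linear program and can be made deterministic. Ours holds in expectation against the optimum.

Sec. IV does not exclude a more elaborate tie-breaking rule, tailored to both the instance and $\pi_V$. We also do not address the validity of CLUSTERMANY on programs that are not flat.

## VI. Related Work

Correlation clustering is due to Bansal, Blum and Chawla [7]. PIVOT and its analysis through bad triangles are due to Ailon, Charikar and Newman [4]. Lemma 3.2, and the idea of measuring error against a fixed reference clustering, belong to Ailon and Liberty [5]. Averaging over the pivot of a single round is standard; see [2], [8].

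Van Zuylen and Williamson [2] proved factor 3 with hard constraints, by pivoting in an auxiliary graph derived from the metric linear program. Adriaens [9] and Cao and Xu [3] give other roundings of that program. Stronger relaxations yield factors below $16/7$ [10] and $2+\varepsilon$ [3], so the ratio 3 is not the best known.

The closest work is that of Fischer et al. [6] and Veldt [11]. Our Cancel step is taken from [6], where it is followed by a threshold rounding between blocks. That paper asks whether factor 3 is possible in $\tilde O(n^3)$ time. Veldt obtains $3+\varepsilon$ in that time, using a covering linear program and an analysis with five classes of edges. For inputs without $[=]$ edges, he obtains expected factor 3 in $O(n^3)$ time from cancellation and PIVOT alone. Theorem 3.1 extends that result to all hard constraints.

Our Copy step is a sampled form of averaging the labels between two blocks, as is done in [3, Sec. 2.2]. What we add is the use of this step after cancellation, and the observation that Lemma 3.1 makes both steps free when combined with the lemma of [5].

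## VII. Conclusion

The Dedupalog hardening algorithm, as published, has no constant approximation ratio. One preprocessing pass gives it the claimed expected factor 3 on every clustering graph with satisfiable constraints, under any tie-breaking. The proof only follows the distance to a fixed valid clustering. It also gives factor $2m+1$ for flat programs with at most $m$ rules per type.
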